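# Limits of Koopman Linearization: Three on the Two-Torus, Infinitely Many in the Plane and in Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A central aim of data-driven Koopman theory is to find finitely many continuous observables that evolve linearly and from which the state can be recovered continuously. We count the successive limits needed to decide, from snapshots, whether such an exact linear embedding exists. For smooth area-preserving diffeomorphisms of the two-torus with bi-Lipschitz constant at most 2, the count is exactly three. For time-one maps of real-analytic planar vector fields without zeros, no finite number of limits suffices. Among smooth steady Euler flows on $\mathbb R^3$, the linearizable ones form a complete analytic set, so even transfinite towers of algorithms fail and no Borel criterion exists. Each flow in our Euler family either embeds smoothly into one fixed linear system on $\mathbb R^{14}$ or has no continuous injective linearization in any dimension. Continuous local linearizability at an equilibrium of a smooth divergence-free field on $\mathbb R^3$ is also complete analytic. In the planar and Euler classes, the same barriers prevent deterministic algorithms from finding an embedding even when one is promised to exist.

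**Keywords** – dynamical systems, Koopman operators, linear embeddings, SCI hierarchy, descriptive set theory

Koopman operators turn nonlinear dynamics into linear dynamics on an infinite-dimensional space of observables. The exchange is most useful when a finite-dimensional invariant subspace already determines the state, since prediction then reduces to taking powers of a matrix. The search for such subspaces motivates much of applied Koopman theory [2], and it is the purpose of Koopman autoencoders [3].

Whether such a subspace exists is understood in important special cases. Kvalheim and Arathoon [4] characterize the linearly embeddable flows on connected state spaces that are compact or contain a compact attractor. Liu, Ozay and Sontag [5] obtain obstructions from multiple limit sets, while Arathoon and Kvalheim [6] show that several isolated equilibria need not be an obstruction. These results leave open whether there is a general test.

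Colbrook, Mezić and Stepanenko [1] introduced a way to ask this precisely. They measure Koopman learning problems by the *Solvability Complexity Index* (SCI) [7], the least number of successive limits that an algorithm must take. They classify the detection of a non-trivial $L^2$ eigenfunction as a two-limit problem, and offer this as an explanation of why linear embeddings are hard to learn. An embedding, however, requires a finite family of continuous observables that separates all states, and its difficulty is not classified there.

**Question:** *How many limits does it take to decide from trajectory data whether a dynamical system embeds into a finite-dimensional linear one, or to find the embedding?*

We show that on $\mathbb R^2$ and $\mathbb R^3$ no finite number is enough. The closest results of this strength concern different questions. Sorg [8] obtains every finite SCI, and infinite SCI for a tagged union of problems, by encoding quantified formulas into labelled eigenvalues of homeomorphisms of the Cantor set. Foreman and Weiss [9] and Foreman and Gorodetski [10] prove that isomorphism and topological conjugacy between *two* diffeomorphisms are non-Borel relations. Our problem concerns one smooth system, and the models with which it is compared are matrices. The following examples show where the difficulty enters.

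**Example 1.1.** For $\dot x=-x$, $\dot y=-y+x^2$, the observables $(x,y,x^2)$ evolve linearly. Extra coordinates are the essential freedom in Koopman linearization, and we place no bound on their number. ■

**Example 1.2.** The flow $\dot x=b(y,z)$, $\dot y=\dot z=0$ is linearized by $(x,y,z,b)$. The boundary of $\{b>0\}$ consists of lines of equilibria. Nothing moves on these lines, yet every continuous linearization is a polynomial in $x$ along each of them (Lemma B.5). Lines that cross can therefore pass constraints to one another. ■

**Example 1.3.** Restrict the saddle $\dot x=x$, $\dot y=-y$ to the closed positive quadrant without the origin. There are no equilibria, but orbits starting near one boundary ray pass near the other after a very long time. In a linear system, accumulations of such passages can be nested only to a bounded depth (Lemma B.1). In the plane, the depth can be infinite. ■

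## Summary of Main Results

Let $F$ be a homeomorphism of a state space $\mathcal X$, with Koopman operator $\mathcal K_Fg=g\circ F$. A *linearization* consists of a continuous injective map $\Phi:\mathcal X\to\mathbb R^N$, for some finite $N$, and a matrix $A$ such that
$$\Phi(F(x))=A\Phi(x).\tag{1}$$
It is a *linear embedding* if $\Phi$ is a homeomorphism onto its image, so that the decoder is also continuous. We call $F$ *linearizable* if it has a linear embedding. These terms apply to a vector field through its time-one map. Algorithms may sample $F$ at any points to any accuracy.

- **Theorem 2.1:** On the class of smooth torus maps considered in [1], deciding linearizability takes exactly three limits.
- **Theorem 2.2:** For real-analytic planar vector fields without zeros, no finite tower decides linearizability or finds a promised embedding.
- **Theorem 2.3:** For smooth steady Euler flows on $\mathbb R^3$, linearizability is complete analytic, for embeddings of every class $C^r$, $0\le r\le\infty$. Transfinite towers also fail.
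- **Theorem 2.4:** For smooth divergence-free fields on $\mathbb R^3$, the existence of a continuous linearization near a given equilibrium is complete analytic.

## 2 Fundamental Barriers

A tower of height $k$ is a family of algorithms, each reading finitely many snapshots, whose answer is
$$\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(F).$$
The SCI is the least height that solves the problem, and is $\infty$ if there is none. *Transfinite towers* are obtained by closing the class of algorithms under pointwise limits of sequences. Appendix A gives the details.

### Can we decide linearizability on a compact surface?

As in [1], let $\Omega_p$ be the class of smooth area-preserving diffeomorphisms of $\mathbb T^2$ such that $F$ and $F^{-1}$ are 2-Lipschitz.

**Theorem 2.1.** *Deciding whether $F\in\Omega_p$ is linearizable has $\mathrm{SCI}=3$.*

### No finite tower suffices in the plane

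Write $\|v\|_{C^1}=\sup|v|+\sup\|Dv\|$. If $\|v\|_{C^1}\le1/2$, the time-one map of $v$ and its inverse are 2-Lipschitz.

**Theorem 2.2.** *Consider the real-analytic vector fields on $\mathbb R^2$ that have no zeros and satisfy $\|v\|_{C^1}\le1/2$.*

- *No tower of finite height decides linearizability, either deterministically or with probability greater than $1/2$ on every input.*
- *No deterministic tower of finite height outputs a linear embedding for every linearizable input.*

*Both statements remain true for the subclass preserving a certain fixed area form.*

### No Borel criterion exists in three dimensions

Let $\mathcal V$ be the set of smooth divergence-free fields on $\mathbb R^3$ with $\|v\|_{C^1}\le1/2$, with the topology of locally uniform convergence of all derivatives. Let $\mathcal V_E\subset\mathcal V$ be the closed subset of steady Euler flows, meaning that $(v\cdot\nabla)v=-\nabla p$ for some smooth $p$. Both spaces are Polish.

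**Theorem 2.3.** *The following subsets of $\mathcal V_E$ are complete analytic, and hence not Borel: the fields with a linearization, and, for each $0\le r\le\infty$, the fields with a linear embedding that is a $C^r$ embedding. Moreover:*

- *None of these sets is decided by a transfinite tower, or by a randomized tower of finite height with probability greater than $1/2$ on every input.*
- *No transfinite tower outputs a linearization for every field that has a smooth linear embedding into $\mathbb R^{14}$.*

**Knowing the equations does not help:** The theorem concerns sets of vector fields. It excludes every criterion built by countable unions, intersections and complements from open conditions on $v$ and its derivatives.

**The latent dimension is not the difficulty:** In the family we construct, every positive instance embeds into the same linear system, namely a free particle in $\mathbb R^7$.

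### The barrier is present near a single equilibrium

Models are usually trained on bounded regions, so one might hope that Theorem 2.3 is an effect of infinity. Suppose $v(0)=0$. Call $v$ *locally linearizable* if, on some neighborhood $O$ of $0$, there is a continuous injective $\Phi:O\to\mathbb R^N$ satisfying (1) whenever $x,F(x)\in O$.

**Theorem 2.4.** *The locally linearizable fields form a complete analytic subset of $\{v\in\mathcal V:v(0)=0\}$. This set is not decided by any transfinite tower, or by any randomized tower of finite height with probability greater than $1/2$ on every input.*

Thus the Hartman–Grobman theorem has no extension to a necessary and sufficient Borel condition once extra coordinates are allowed.

## 3 Discussion

Measure preservation and a known modulus of continuity are the two assumptions under which [1] computes $L^2$ spectra on compact spaces in one limit. All of our adversarial systems have both properties. Linearization is therefore a harder problem, already on the torus.

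The results concern exact linearization, and say nothing about approximation over a finite time. Theorems 2.1, 2.2 and 2.4 concern continuous observables. The fields in Theorems 2.3 and 2.4 have large sets of equilibria. Those in Theorem 2.2 have none, but there we exclude only towers of finite height. We leave two questions open:

- Is linearizability non-Borel for real-analytic vector fields in some dimension?
- Is the existence of a *smooth* linear embedding Borel for fields without zeros?

## 4 Methods

For *lower bounds*, we construct continuous families of systems in which linearizability expresses a combinatorial property of known complexity. A tower would bound that complexity. This link between towers and the Baire hierarchy appears in [11].

On the torus, we use the approximation by conjugation method of Anosov and Katok [12]. In the plane, we encode countable ordinals by non-separated orbits, in the spirit of Haefliger and Reeb [13]. The derived sets that measure their depth are related to the cores of linear flows in [14], and multiple convergence of orbits is studied in [15].

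In three dimensions, we use flows along disjoint straight tubes, like the Mikado flows of Daneri and Székelyhidi [16]. Our tubes shrink and slow down, so that they leave behind lines of equilibria on which every linearization is polynomial. Arrangements of these lines encode trees.

For the *upper bound* on the torus, classical results on compact transformation groups reduce linearizability to equicontinuity. The corresponding reduction to torus actions for flows is in [4].

# Appendix of Supplementary Material

Appendix A fixes the computational model. Appendix B proves the four theorems in order. Throughout, $\mathbb N=\{1,2,\dots\}$.

## A Background

### A.1 Towers of algorithms

We use the model of [1]. A *data set* for $F$ assigns to each $(x,n)\in\mathcal X\times\mathbb N$ a point within $2^{-n}$ of $F(x)$. An *algorithm* adaptively reads finitely many entries. If another data set agrees on those entries, the algorithm reads the same entries and gives the same output. No computability assumption is made. A tower must succeed for every data set of every input in its class.

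In a *randomized* tower, the algorithms may also read finitely many terms of a common sequence of fair coin tosses, and each halts almost surely. Success means that all the limits exist and the answer is correct.

When the task is to output $(\Phi,A)$, we pad with zeros and use the Polish space $C(\mathcal X,\mathbb R)^{\mathbb N}\times\mathbb R^{\mathbb N\times\mathbb N}$, with locally uniform convergence in each function coordinate. Only the final limit has to be finite-dimensional.

### A.2 Borel sets and analytic sets

We write $\mathbf\Sigma^0_k,\mathbf\Pi^0_k$ for the finite levels of the Borel hierarchy, and say that their members have *finite rank*. An analytic set is *complete* if every analytic subset of a zero-dimensional Polish space is a continuous preimage of it. Such a set is not Borel. Trees contain the empty word, and the trees on a countable alphabet form a compact zero-dimensional space. We use three classical facts [17, §§23.A, 27.A, 27.B].

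- **(D1)** The set of $a\in\{0,1\}^{\mathbb N\times\mathbb N}$ having finitely many ones in every row is not $\mathbf\Sigma^0_3$.
- **(D2)** The trees on $\mathbb N$ with an infinite branch form a complete analytic set.
- **(D3)** The binary trees with uncountably many infinite branches form a complete analytic set (Hurewicz).

Equation (1) is a closed condition on $(F,\Phi,A)$, and injectivity of $\Phi$ is a $G_\delta$ condition. An injective $\Phi$ on $\mathbb R^d$ is an embedding exactly when, for every $i$, there is $j$ with $|\Phi(x)-\Phi(y)|\ge1/j$ whenever $|x|\le i$ and $|y|\ge j$. Hence being a linearization, and being a linear embedding, are conditions of finite rank. Being an immersion is a $G_\delta$ condition in $C^r$ for $r\ge1$. By projection, the sets in Theorem 2.3 are analytic. So is the set in Theorem 2.4, on taking $O$ to be a ball of rational radius.

**Lemma A.1.** *Let $\mathcal P$ be compact, metrizable and zero-dimensional. Let $a\mapsto F_a$ be continuous for locally uniform convergence, and let $\mathcal G\subset\mathcal P$.*

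*(a) If a tower of height $k$ decides whether $a\in\mathcal G$ from data for $F_a$, then $\mathcal G\in\mathbf\Sigma^0_{k+1}$. If a transfinite tower does so, then $\mathcal G$ is Borel. If a randomized tower of finite height does so with probability greater than $1/2$ for every $a$, then $\mathcal G$ has finite rank.*

*(b) Suppose that $\mathcal X=\mathbb R^d$ and $\mathcal G=\{a:F_a\text{ has a linearization}\}$. If a tower outputs a linearization for every $a\in\mathcal G$, then $\mathcal G$ is Borel, and it has finite rank if the tower has finite height. The same holds for linear embeddings.*

*Proof.* For each $(x,n)$, approximate $a\mapsto F_a(x)$ within $2^{-n}$ by a locally constant function. With these data sets, every algorithm is locally constant in $a$. A $k$-fold pointwise limit of continuous maps pulls open sets back to $\mathbf\Sigma^0_{k+1}$ sets, and Borel maps are closed under pointwise limits. This proves the deterministic statements in (a).

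A randomized algorithm is locally constant on the open set of pairs (parameter, tosses) where it halts. Hence the set $B$ of pairs at which the tower converges to "yes" has finite rank. So does $\mathcal G=\{a:\mathbb P(B_a)>1/2\}$, by [17, 22.25].

In (b), the algorithms need only be defined on $\mathcal G$. For each algorithm, cover $\mathcal G$ by countably many clopen sets on each of which its output, where defined, is constant. Extend it to $\mathcal P$ using the first such set containing the point, with a default value outside their union. The extension is Borel of finite class. Therefore the set of parameters at which all the limits exist and the final output is valid is Borel, and has finite rank for a finite tower. This set equals $\mathcal G$. □

## B Proofs of the Theorems

### B.1 Area-preserving maps of the torus

We use three published results. A compact group acting faithfully on a closed surface is a Lie group [18, Ch. VI]. A compact Lie group acting on a closed manifold has finitely many orbit types [19]. Such an action embeds equivariantly into a finite-dimensional orthogonal representation [20].

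*Proof of Theorem 2.1.* **Step 1: Upper bound.** We claim that $F$ is linearizable exactly when $\{F^n\}_{n\in\mathbb Z}$ is equicontinuous. If (1) holds, then on the span of the compact set $\Phi(\mathbb T^2)$, the matrix $A$ is invertible and its integer powers are bounded. This gives equicontinuity. Conversely, equicontinuity makes the closure of $\{F^n\}$ a compact group of homeomorphisms, and the three results above apply.

Let $D_j$ be the supremum of $d(F^nx,F^ny)$ over all $x,y$ and $n,n'\ge0$ with $d(F^{n'}x,F^{n'}y)<1/j$. Equicontinuity means $D_j\downarrow0$. The Lipschitz bound lets us approximate iterates with known error. Hence $D_j>1/i$ holds exactly when one of countably many finite tests on rational points certifies it.

Set $\Gamma_{n_3,n_2,n_1}=0$ if one of the first $n_1$ tests certifies $D_{n_2}>1/n_3$, and set it to $1$ otherwise. All three limits are monotone. The final value is $1$ exactly when $D_j\to0$.

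**Step 2: An adversarial family.** Normalize $\mathbb T=\mathbb R/\mathbb Z$ and let $R_\alpha(x,y)=(x+\alpha,y)$. Fix disjoint closed intervals $I_i\subset(0,1/2)$ of positive length, and enumerate $\mathbb N^2$ as $(i_n,j_n)$. Given $a\in\{0,1\}^{\mathbb N\times\mathbb N}$, we construct
$$H_n=h_1\circ\cdots\circ h_n,\qquad F_n=H_nR_{\alpha_{n+1}}H_n^{-1},$$
starting from $H_0=\mathrm{id}$ and $\alpha_1=1/2$. Let $q_n$ be the reduced denominator of $\alpha_n$. Each $h_n$ will be smooth and area-preserving, commute with $R_{1/q_n}$, and have support in the interior of $\mathbb T\times I_{i_n}$.

If $a(i_n,j_n)=0$, take $h_n=\mathrm{id}$. Otherwise, let $Q=(0,1/(2q_n))\times\operatorname{int}I_{i_n}$. Choose $w_n,w_n'\in Q$ so near its top and bottom that $H_{n-1}$ fixes them and $d(w_n,w_n')\ge|I_{i_n}|/2$. Compactly supported area-preserving diffeomorphisms of $Q$ act transitively on pairs of distinct points. Choose one such that
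$$\operatorname{Lip}(H_{n-1})\,d(h_n^{-1}w_n,h_n^{-1}w_n')<2^{-n}.\tag{2}$$
Repeat it on the translates of $Q$ by multiples of $1/q_n$, and let $h_n$ be the identity elsewhere.

Put $\alpha_{n+1}=\alpha_n+1/(2lq_n^2)$, so that $q_{n+1}=2lq_n^2$. Since $F_{n-1}=H_nR_{\alpha_n}H_n^{-1}$, we can take $l$ so large that:

- $F_n^{\pm1}$ is within $2^{-n-2}$ of $F_{n-1}^{\pm1}$ in $C^n$;
- $F_n^k$ is uniformly within $2^{-n}$ of $F_{n-1}^k$ for $0\le k\le q_n$.

Make all choices at stage $n$ depend only on the first $n$ bits. Then $F_a=\lim F_n$ belongs to $\Omega_p$ and depends continuously on $a$.

**Step 3: Lower bound.** Suppose every row of $a$ has finitely many ones. On each annulus $\mathbb T\times I_i$, the sequence $H_n$ stabilizes. It moves points there by at most $|I_i|+\sum_{n:i_n=i}1/q_n$, which tends to zero as $i\to\infty$. Hence $H_n$ converges uniformly to a continuous bijection $H$. We get $F_a=HR_\alpha H^{-1}$ with $\alpha=\lim\alpha_n$, so $F_a$ is linearizable.

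Suppose row $i$ has infinitely many ones. At each corresponding stage, choose $0\le k\le q_{n+1}$ with $k\alpha_{n+1}=1/(2q_n)$ modulo $1$. Since $h_n$ is the identity on $R_{1/(2q_n)}Q$, (2) gives $d(F_n^kw_n,F_n^kw_n')<2^{-n}$. Therefore $d(F_a^kw_n,F_a^kw_n')\le3\cdot2^{-n}$, whereas $d(w_n,w_n')\ge|I_i|/2$. Equicontinuity fails.

By (D1) and Lemma A.1, two limits do not suffice. □

### B.2 Planar flows without equilibria

In the next two lemmas, $F$ is a homeomorphism of a locally compact, separable, metrizable space $\mathcal X$ of finite covering dimension.

For a closed invariant set $Z$, let $S(Z)$ be the closure of the set of points $x$ for which there are $x_k\in Z$ and $n_k\to+\infty$ with $x_k\to x$ and $F^{n_k}x_k$ convergent. Define $U(Z)$ in the same way with $n_k\to-\infty$. These sets are closed and invariant. Put
$$Z'=S(Z)\cup U(Z),\qquad \mathcal X^{(0)}=\mathcal X,\qquad\mathcal X^{(j+1)}=(\mathcal X^{(j)})'.$$

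A sequence $x_k$ has $l$ *windows* if there are integers $t_k^1,\dots,t_k^l$, with $|t_k^i-t_k^j|\to\infty$ for $i\ne j$, such that each $F^{t_k^i}x_k$ converges. We say that $F$ has *bounded multiplicity* if the possible values of $l$ are bounded. A continuous observable $g$ has *degree at most $D$* if $n\mapsto g(F^nx)$ is a polynomial of degree at most $D$ for every $x$. A point $x$ is *recurrent* if $F^{n_k}x\to x$ for some $n_k\to+\infty$.

**Lemma B.1.** *(a) If $F$ has a linear embedding into $\mathbb R^N$, every point of $\mathcal X^{(N)}\cap S(\mathcal X)\cap U(\mathcal X)$ is recurrent.*

*(b) If some $g:\mathcal X\to\mathbb R^N$ of degree at most $D$ is nonconstant on every orbit, then $\mathcal X^{(D)}=\emptyset$ and $F$ has bounded multiplicity.*

*Proof.* Suppose that vector polynomials $p_k$ of degree at most $j\ge1$ converge to $p$, and that $p_k(n_k)$ is bounded with $|n_k|\to\infty$. Dividing by $n_k^j$ shows that $\deg p\le j-1$. We use this in both parts.

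(a) Split $\Phi=\Phi_s+\Phi_c+\Phi_u$ according to whether the eigenvalues of $A$ have modulus less than, equal to, or greater than $1$. Directly from the definitions, $\Phi_u=0$ on $S(\mathcal X)$ and $\Phi_s=0$ on $U(\mathcal X)$.

On the central subspace, write $A=RJ$, where $R$ and $J$ commute, $J$ is unipotent, and $R$ is an isometry for some inner product. The polynomial $p_x(n)=J^n\Phi_c(x)$ has degree less than $N$ and satisfies $|p_x(n)|=|\Phi_c(F^nx)|$. Each passage from $Z$ to $Z'$ therefore lowers a positive bound on its degree by one. At the points in question it follows that $\Phi(F^nx)=R^n\Phi(x)$. This sequence returns arbitrarily near $\Phi(x)$, and $\Phi^{-1}$ is continuous.

(b) The same degree reduction makes $g$ constant on orbits in $\mathcal X^{(D)}$, so this set is empty. Given windows $t_k^i$, consider the nonzero polynomials $q_k(n)=|g(F^nx_k)|^2$. Each $q_k(t_k^i+\cdot)$ converges to a nonconstant polynomial. By Hurwitz's theorem, $q_k$ has a complex zero within a bounded distance of each $t_k^i$. Hence there are at most $2D$ windows. □

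**Lemma B.2.** *If $F$ has bounded multiplicity and $\mathcal X^{(m)}=\emptyset$ for some $m$, then $F$ has a linear embedding.*

*Proof.* Let $L$ bound the number of windows. In Steps 1–3, fix $Z=\mathcal X^{(j)}$ and put $W=Z\setminus Z'$. The definition of $Z'$ gives
$$\#\{n:F^nC\cap K\ne\emptyset\}<\infty\quad\text{for compact }C\subset W,\ K\subset\mathcal X.\tag{3}$$

**Step 1: Coordinates on one layer.** By (3), $\mathbb Z$ acts freely and properly on $W$. The quotient is separable, metrizable and locally homeomorphic to $W$. It is therefore finite-dimensional, and embeds in a Euclidean space by the Menger–Nöbeling theorem [21]. This gives an invariant continuous map $\iota$ on $W$ that separates orbits. A partition of unity on the quotient patches local solutions into a continuous $\tau:W\to\mathbb R$ with $\tau\circ F=\tau+1$.

Choose $\theta_i\in C_c(W)$, $\theta_i\ge0$, whose positivity sets cover $W$, and put $\eta_i=\sum_{n\in\mathbb Z}\theta_i\circ F^n$. By (3), the sum is locally finite on $Z$, and its support is a closed subset of $Z$ contained in $W$. For small enough $c_i>0$, the series
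$$\psi=\sum_ic_i\eta_i\,(1,\tau,\iota)=\eta\,(1,\tau,\iota),\qquad\eta=\sum_ic_i\eta_i,$$
converges locally uniformly on $Z$. Thus $\psi$ is continuous, has degree at most one, vanishes exactly on $Z'$, and is injective on $W$.

**Step 2: Interpolation along an orbit.** Let $g:Z'\to\mathbb R$ have degree at most $D$. We will extend it to $Z$ with degree at most $D'=2^L(D+1)$. Let $G$ be any continuous extension to $Z$. Fix compact sets $\emptyset=K_0\subset K_1\subset\cdots$ whose interiors cover $\mathcal X$.

Call $x\in W$ *$r$-good* if some polynomial $p$ of degree at most $D'$ satisfies
$$|p(n)-G(F^nx)|<1/r\quad\text{whenever }F^nx\in K_r.$$
This depends only on the orbit of $x$. Every point counts as $0$-good. We claim:
$$\text{if }W\ni x_k\to y\in Z',\text{ then for each }r,\ x_k\text{ is }r\text{-good for large }k.\tag{4}$$

Otherwise, we may assume that no $x_k$ is $r$-good. Among all subsequences, choose one with a system of windows $t_k^1=0,t_k^2,\dots,t_k^l$ of maximal size. The limits $y_i$ lie in $Z'$, by assumption if $l=1$ and by definition if $l\ge2$. By maximality, there is $M$ such that, for large $k$, every $n$ with $F^nx_k\in K_r$ is within $M$ of some $t_k^i$. To reach a contradiction, it suffices to find polynomials $p_k$ of degree at most $D'$ with
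$$p_k(t_k^i+n)\to q_i(n):=g(F^ny_i)\quad\text{for all }i\text{ and all fixed }n.$$

By linearity and translation, we may assume that $t_k^1=0$ and $q_i=0$ for $i\ge2$. For each $k$, order the other windows by increasing $|t_k^i|$, and take
$$p_k(t)=q_1(t)\prod_{i=2}^l(1-t/t_k^i)^{m_i},\qquad m_i=D+1+\sum_{2\le h<i}m_h.$$
The degree is less than $2^{l-1}(D+1)$, and $p_k(n)\to q_1(n)$. At $t=t_k^i+n$, the product of $q_1$ and the earlier factors is $O(|t_k^i|^{m_i-1})$. The $i$th factor is $O(|t_k^i|^{-m_i})$, and the later factors are bounded. This proves (4).

**Step 3: Patching.** For $x\in W$, let $r(x)$ be the largest integer $r\le1/\eta(x)$ for which $x$ is $r$-good. Let $p_x$ be a corresponding polynomial, and put $f_x(w)=p_x(\tau(w)-\tau(x))$. Fix a metric $\varrho$ on the one-point compactification $\mathcal X_\infty$. By (3) and continuity, $x$ has an open neighborhood $B_x\subset W$ such that, for all $w\in B_x$ and $n\in\mathbb Z$:

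- $|f_x-G|<1/r(x)$ at $F^nw$ whenever $F^nw\in K_{r(x)}$;
- $\varrho(F^nw,F^nx)<\eta(x)$;
- $\eta(w)>\eta(x)/2$.

Let $V_x=\bigcup_nF^nB_x$. Combine the $f_x$ using a partition of unity on $W/\mathbb Z$ subordinate to these sets. The result is a continuous $f$ on $W$ of degree at most $D'$.

Suppose $w_k\to y\in Z'$, and take any $x_k$ with $w_k\in V_{x_k}$. The third property gives $\eta(x_k)\to0$. By the second, suitable iterates of $x_k$ converge to $y$. Hence $r(x_k)\to\infty$ by (4), and the first property gives $f_{x_k}(w_k)\to g(y)$. Since $f(w_k)$ is a convex combination of such values, $f$ and $g$ together form the required extension.

**Step 4: An injective linearization.** For each $j<m$, extend the map $\psi_j$ of Step 1 from $\mathcal X^{(j)}$ to $\mathcal X$, one layer at a time. Let $\Phi$ list the components of these extensions and their finitely many nonzero images under powers of $\mathcal K_F-I$. Then (1) holds with $A$ unipotent.

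Suppose $\Phi(x)=\Phi(x')$, and take the largest $j$ with $x,x'\in\mathcal X^{(j)}$. Then $\psi_j$ is nonzero at one of the two points, and hence at both. Step 1 gives $x=x'$.

**Step 5: A continuous inverse.** Let $\widehat{\mathcal X}$ be the closure of the graph of $\Phi$ in $\mathcal X_\infty\times\mathbb R^N$, with the points $(\infty,\xi)$ satisfying $A\xi=\xi$ removed. It is locally compact, separable, metrizable and invariant under $(F,A)$. It is finite-dimensional, being the union of a copy of $\mathcal X$ and a subset of $\mathbb R^N$.

The map $F$ has no fixed points, because $\mathcal X^{(m)}=\emptyset$. Hence the second coordinate on $\widehat{\mathcal X}$ is nonconstant on every orbit, and it has bounded degree. By Lemma B.1(b), Steps 1–4 apply to $\widehat{\mathcal X}$. They give a linearization $\Psi$ of that system.

Then $x\mapsto(\Phi(x),\Psi(x,\Phi(x)))$ is a linearization of $F$. If it were not an embedding, the images of some sequence $x_k\to\infty$ would converge to the image of a point $x$. This would give $(\infty,\Phi(x))\in\widehat{\mathcal X}$ and $\Psi(\infty,\Phi(x))=\Psi(x,\Phi(x))$, contradicting injectivity. □

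Let $\mathrm{LO}\subset\{0,1\}^{\mathbb N\times\mathbb N}$ be the compact space of linear orders on $\mathbb N$. The next lemma is a known consequence of the back-and-forth analysis of ordinals [22] and Vaught's category method [23]. We include a proof. Here $\omega$ is the first infinite ordinal.

**Lemma B.3.** *No subset of $\mathrm{LO}$ of finite rank contains all orders of type $\omega^n$, for every $n\ge1$, and no order of type $\omega^\omega$.*

*Proof.* For ordinals, write $\gamma\sim_n\delta$ if they are equal, or if both are at least $\omega^n$ and have the same remainder modulo $\omega^n$. For finite injective tuples $\bar a$ in $\alpha$ and $\bar b$ in $\beta$, write $(\alpha,\bar a)\sim_n(\beta,\bar b)$ if the tuples have the same order pattern and cut out corresponding intervals with $\sim_n$-equivalent types.

We first show that if $(\alpha,\bar a)\sim_{n+1}(\beta,\bar b)$, then every extension of $\bar a$ is $\sim_n$-equivalent to an extension of $\bar b$. Consider corresponding intervals $\gamma\sim_{n+1}\delta$, and suppose the extension splits the first as $\gamma=\gamma_0+1+\gamma_1+\dots+1+\gamma_r$. If $\gamma=\delta$, copy the splitting.

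Otherwise, let $j$ be the last index with $\gamma_j\ge\omega^{n+1}$. Let $\rho$ be the remainder of $\gamma_j$, and $\delta'\ge1$ the quotient of $\delta$, on division by $\omega^{n+1}$. For $i<j$, choose $\delta_i<\omega^{n+1}$ with $\delta_i\sim_n\gamma_i$. Put $\delta_j=\omega^{n+1}\delta'+\rho$, and $\delta_i=\gamma_i$ for $i>j$. The initial terms are absorbed by $\delta_j$, so $\delta_0+1+\dots+1+\delta_r=\delta$, as required.

For a countably infinite $\alpha$, the bijections $\mathbb N\to\alpha$ form a Polish space, which maps continuously to $\mathrm{LO}$. Say that $(\alpha,\bar a)$ *forces* a Borel set $B$ if comeagerly many bijections extending $\bar a$ give an order in $B$.

A closed set is forced exactly when the order pattern of every finite extension is compatible with one of its members. By the Baire property, $\bigcap_iB_i^c$ is forced exactly when no finite extension forces any $B_i$. The extension property now shows, by induction on $n\ge1$, that $\sim_n$-equivalent pairs force the same $\mathbf\Pi^0_n$ sets. Since $\omega^n\sim_n\omega^\omega$, the lemma follows. □

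*Proof of Theorem 2.2.* **Step 1: An adversarial family.** Given $a\in\mathrm{LO}$, define $y_n\in(0,1)$ recursively. Find the nearest neighbors of $n$, in the order $a$, among $1,\dots,n-1$. Let $y_n$ be the midpoint of their values, using $0$ or $1$ for a missing left or right neighbor. The $y_n$ are distinct and locally constant in $a$.

Let $Y=\{y_n:n\in\mathbb N\}$, and let $Y^{(j)}$ be its $j$th Cantor–Bendixson derivative, taken within $Y$. If $a$ is a well-order of type $\alpha$, then $Y$ is homeomorphic to $\alpha$. Indeed, $n\mapsto y_n$ preserves order, and the gap to the left of a limit element is halved infinitely often. Hence some $Y^{(j)}$ is empty if $\alpha=\omega^n$, and none is empty if $\alpha=\omega^\omega$.

The function
$$h_a(s)=\sum_{n\ge1}y_n\left(\frac{\sin\pi(s-n)}{\pi(s-n)}\right)^2$$
is entire, depends continuously on $a$, and satisfies $h_a(n)=y_n$. On $\Sigma=\mathbb R^2\setminus\{(n,0):n\in\mathbb N\}$, consider the divergence-free field $(\dot s,\dot y)=(1,-h_a'(s))$. It has the first integral $H=y+h_a(s)$.

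By uniformization, the universal cover of $\Sigma$ is real-analytically diffeomorphic to $\mathcal X=\mathbb R^2$. Fix such an identification, and let $u_a$ be the lifted field. The fields $u_a$ are locally bounded in $C^1$, uniformly in $a$. A partition of unity gives a smooth $\kappa>0$ with $\|\kappa u_a\|_{C^1}\le1/4$ for all $a$. Real-analytic functions are dense in the strong $C^1$ topology [24], so we may take $\kappa$ real-analytic with $\|\kappa u_a\|_{C^1}\le1/2$.

The fields $\kappa u_a$ have no zeros and preserve the lifted form $\kappa^{-1}ds\wedge dy$. Their time-one maps $F_a$ depend continuously on $a$. There are no recurrent points, since $s$ increases strictly along the flow.

The map $(s,H)$ is a covering of the plane punctured at the points $(n,y_n)$. Flow lines are the lifts of maximal horizontal intervals. Each horizontal line contains at most one puncture.

**Step 2: Finite depth gives an embedding.** Suppose $x_k\to x$ and $F_a^{n_k}x_k\to x'$ with $n_k\to+\infty$. Then $H(x)=H(x')$ and $s(x)\le s(x')$. The horizontal segment between the images of $x$ and $x'$ must contain a puncture. Otherwise, a rectangular neighborhood of the segment would lift to a compact set containing the orbit segments, and $\dot s=\kappa$ would be bounded below on them. Hence, for some $n$,
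$$H(x)=H(x')=y_n,\qquad s(x)<n<s(x'),\qquad H(x_k)\ne y_n\text{ for large }k.\tag{5}$$

There cannot be three windows, since the middle one would lie on both sides of the same puncture. Also, (5) and induction give
$$\mathcal X^{(j+1)}\subset H^{-1}\big(\overline{Y^{(j)}}\big).$$
For the inductive step, if $x_k\in\mathcal X^{(j)}$, then the point $y_n$ in (5) is an accumulation point of $Y^{(j-1)}$, and so belongs to $Y^{(j)}$. By Lemma B.2, $F_a$ is linearizable whenever some $Y^{(j)}$ is empty.

**Step 3: Infinite depth prevents an embedding.** Let $\Lambda_n=\{H=y_n,\ s<n\}\subset\mathcal X$. We prove by induction on $j$ that
$$y_n\in Y^{(j)}\ \Longrightarrow\ \Lambda_n\subset S(\mathcal X^{(j)})\subset\mathcal X^{(j+1)}\cap S(\mathcal X).\tag{6}$$

Fix $x\in\Lambda_n$. Choose distinct levels $b_k\ne y_n$ converging to $y_n$ from one side, say from above. If $j\ge1$, choose them of the form $b_k=y_{m_k}\in Y^{(j-1)}$, so that $m_k\to\infty$. For small $\epsilon$, the set
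$$\big([s(x),n+\tfrac12]\times[y_n,y_n+\epsilon]\big)\setminus\{(n,y_n)\}$$
is simply connected and contains no puncture. Lift it through $x$.

At level $b_k$, the lift contains a flow segment with endpoints $x_k\to x$ and $x_k'\to x'$. The travel times tend to infinity, because the flow line of $x$ stays in $\{s<n\}$ while $s(x')=n+\tfrac12$. Round these times to integers and pass to a subsequence, so that the corresponding forward iterates of $x_k$ and backward iterates of $x_k'$ converge. This proves (6) for $j=0$.

For $j\ge1$ and large $k$, both endpoints lie in $\Lambda_{m_k}$, which is contained in $\mathcal X^{(j)}\cap S(\mathcal X)$ by induction. This proves (6), and also shows that
$$x'\in\mathcal X^{(j)}\cap S(\mathcal X)\cap U(\mathcal X).$$
If no $Y^{(j)}$ is empty, Lemma B.1(a) therefore excludes a linear embedding.

By Steps 1–3 and Lemma B.3, the set of $a$ for which $F_a$ is linearizable does not have finite rank. Lemma A.1 completes the proof. □

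### B.3 Lines of equilibria

**Definition B.4.** *A continuous curve $\gamma:\mathbb R\to\mathbb R^3$ is a drift curve of $F$ if it is a locally uniform limit of curves $\gamma_k$ satisfying $F(\gamma_k(t))=\gamma_k(t+\epsilon_k)$, where $0<\epsilon_k\to0$.*

**Lemma B.5.** *Let $O$ be open, and let $\Phi:O\to\mathbb R^N$ be continuous and satisfy (1) whenever $x,F(x)\in O$. If $\gamma$ is a drift curve, then $\Phi\circ\gamma$ is a polynomial of degree less than $N$ on every interval that $\gamma$ maps into $O$.*

*Proof.* Let $\Pi$ be the spectral projection of $A$ at $1$, taken to be zero if $1$ is not an eigenvalue. Then $(A^n-I)^N\Pi=0$ for every $n\ge0$. The points of $\gamma$ are fixed by $F$, so $\Pi\Phi\circ\gamma=\Phi\circ\gamma$.

Let $[t,t+Nh]$ lie in the interval, and put $n_k=\lfloor h/\epsilon_k\rfloor$. For large $k$, the corresponding part of $\gamma_k$ lies in $O$. Hence
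$$\sum_{j=0}^N(-1)^{N-j}\binom Nj\Pi\Phi(\gamma_k(t+jn_k\epsilon_k))=0.$$
In the limit, all $N$th differences of the continuous function $\Phi\circ\gamma$ vanish. This proves the claim. □

From now on, *line* means a line parallel to a coordinate axis, parametrized by that coordinate. Its two constant coordinates are called *transverse*. The *grid* of $E\subset\mathbb R$ consists of all lines with both transverse coordinates in $E$.

**Lemma B.6.** *In Lemma B.5, let $O=I^3$ for an open interval $I$. Suppose that $E\subset I$ is infinite and that every line of its grid is a drift curve. There is a unique polynomial map $P_E$, of degree less than $N$ in each variable, that agrees with $\Phi$ on the grid within $O$. It also agrees with $\Phi$, within $O$, on every drift line that has one transverse coordinate in $E$.*

*Proof.* Choose $E_0\subset E$ with $N$ elements, and let $P_E$ interpolate $\Phi$ on $E_0^3$. Applying Lemma B.5 in one variable at a time extends the agreement to $E^3$, and then to the grid. A line meeting $O$ with one transverse coordinate in $E$ meets the grid at infinitely many points of $O$. Another application of Lemma B.5 proves the last statement. □

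**The tube construction.** Let $C\subset\mathbb R$ be closed and $\delta>0$. Let $\ell_1,\ell_2,\dots$ be lines, possibly with repetitions, whose transverse coordinates lie in $\partial C$. For every $(i,p)\in\mathbb N^2$, choose two compact intervals of positive length in $\mathbb R\setminus C$, lying within $\delta2^{-i-p}$ of the respective transverse coordinates of $\ell_i$. Choose all these intervals pairwise disjoint. This can be done successively, since finitely many earlier intervals have positive distance from $C$.

The *tube* $Q_{i,p}$ is the union of the lines parallel to $\ell_i$ whose transverse coordinates lie in these two intervals. Any two pairs of coordinate directions have a direction in common. Hence:

- **(T1)** The tubes are pairwise disjoint, and they miss every line with both transverse coordinates in $C$.
- **(T2)** For a sequence of points in distinct tubes, the distances to the corresponding lines tend to zero.

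Let $v_{i,p}$ be a nonzero smooth field supported in $Q_{i,p}$, pointing in the positive direction of $\ell_i$ and depending only on the transverse coordinates. Make its $C^{i+p}$ norm at most $\delta2^{-i-p}$. For a set $\mathcal I\subset\mathbb N$ of *active* indices, put
$$v_{\mathcal I}=\sum_{i\in\mathcal I}\sum_pv_{i,p}.$$
This field is smooth, has derivatives of each order bounded uniformly in $\mathcal I$, and depends continuously on $\mathcal I\in\{0,1\}^{\mathbb N}$. It is divergence-free, and $(v_{\mathcal I}\cdot\nabla)v_{\mathcal I}=0$ by (T1). Each active line is a drift curve, because its tubes contain straight orbits converging to it with speeds tending to zero.

### B.4 Steady Euler flows

Theorem 2.3 follows from the next statement, (D2), and Appendix A.2.

**Theorem B.7.** *There is a continuous map $T\mapsto v_T\in\mathcal V_E$, defined on the trees on $\mathbb N$, with the following properties.*

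*(a) If $T$ has no infinite branch, the time-one map of $v_T$ has no linearization.*

*(b) If $T$ has an infinite branch, the flow of $v_T$ has a proper smooth embedding into the linear flow $(\xi,\xi')\mapsto(\xi+t\xi',\xi')$ on $\mathbb R^7\times\mathbb R^7$.*

*Proof.* **Step 1: A vortex.** Write $\zeta=(x-\frac12)+i(y-\frac12)$ and $V=\{|\zeta|\le\frac14\}\subset\mathbb R^3$. Let $w$ be smooth, positive on $[0,\frac1{16})$ and zero on $[\frac1{16},\infty)$. The field $v^*$ given by
$$\dot\zeta=i\pi w(|\zeta|^2)\zeta,\qquad\dot z=w(|\zeta|^2)$$
is supported in $V$. It is a steady Euler flow with pressure $\frac{\pi^2}2\int_0^{|\zeta|^2}w^2$. Scale $w$ so that $\|v^*\|_{C^1}\le1/4$.

Every helix $\zeta=\zeta_0e^{i\pi t}$, $z=t$, with $|\zeta_0|=\frac14$, is a drift curve. The diffeomorphism
$$\Theta(x,y,z)=(e^{-i\pi z}\zeta,\ z)$$
is affine in time along the orbits of $v^*$. It is also affine along every horizontal line.

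**Step 2: A tree of lines.** Fix a Cantor set $C_0\subset(0,\frac14)$, a point $c\in C_0$, and distinct points $c_k\in C_0\setminus\{c\}$ tending to $c$.

A *root* is a pair $\rho=(\pm,n)$ with $n\ge0$ an integer. A *node* is a word $\sigma=(\rho;j_1,k_1,\dots,j_r,k_r)$, with $r\ge0$ and $j_i,k_i\in\mathbb N$. Its children are written $\sigma jk$. Fix an injective map $(\sigma,j)\mapsto M(\sigma,j)\in\mathbb N$.

Give both roots $(\pm,n)$ the height $c+n$. Give all other nodes heights $z_\sigma\in C_0+\mathbb Z$, distinct from each other and from those of the roots, so that $|z_{\sigma jk}-z_\sigma|<2^{-k}$. This is possible because $C_0$ is perfect. Define horizontal lines as follows.

- The root line $\ell_{(\pm,n)}$ is $\{(t,\frac12\pm\frac14,c+n):t\in\mathbb R\}$. It is tangent to $V$.
- The line $\ell_{\sigma jk}$ is perpendicular to $\ell_\sigma$, has height $z_{\sigma jk}$, and has horizontal transverse coordinate $M(\sigma,j)+c_k$.

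As $k\to\infty$, the lines $\ell_{\sigma jk}$ converge to a line $m_{\sigma j}$ of height $z_\sigma$. It crosses $\ell_\sigma$ at a point $e_{\sigma j}$, and different values of $j$ give different points. The *anchors* of $\sigma jk$ are the vertical lines through those points of $\ell_{\sigma jk}$ whose running coordinate is an integer at least $k$.

Apply the tube construction to the grid of $\mathbb Z$, all the lines $\ell_\sigma$, and all the anchors. Use $\delta=1/4$ and
$$C=\mathbb Z\cup(C_0+\mathbb Z)\cup[\tfrac14,\tfrac34].$$
Every tube misses $V$, since its range in $x$ or in $y$ avoids $[\frac14,\frac34]$.

Call $\sigma$ *supported* if $T$ contains a word $(t_1,\dots,t_r)$ with $t_i\le k_i$ for all $i$. Roots are always supported. Activate the grid, all the $\ell_\sigma$, and the anchors of the unsupported nodes. Let $v_T$ be the resulting tube field plus $v^*$. Then $v_T\in\mathcal V_E$. Whether a given node is supported depends on finitely many words, so $v_T$ is continuous in $T$.

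**Step 3: Proof of (a).** Suppose that $\Phi$ is a linearization. Let $P=P_{\mathbb Z}$ be given by Lemma B.6, and put $G=\Phi-P$. Then $G$ is polynomial on every active line. It vanishes on the active anchors, since they have an integer transverse coordinate. Consequently, $G$ vanishes on $\ell_\sigma$ whenever $\sigma$ is unsupported.

We claim that $G$ does not vanish on all the root lines. Suppose it does. Put $p^\pm(t)=(\frac12,\frac12\pm\frac14,t)$, and let $\gamma$ be the helix $\zeta=\frac i4e^{i\pi(t-c)}$, $z=t$. At $t=c+n$, it passes through $p^+(t)$ if $n$ is even and through $p^-(t)$ if $n$ is odd. These points lie on root lines. Thus the polynomial $\Phi\circ\gamma$ agrees infinitely often with each of $P\circ p^+$ and $P\circ p^-$, and so these two polynomials coincide. Therefore
$$\Phi(p^+(c))=P(p^+(c))=P(p^-(c))=\Phi(p^-(c)),$$
which contradicts injectivity.

If $G$ is not identically zero on $\ell_\sigma$, it has finitely many zeros there, so $G(e_{\sigma j})\ne0$ for some $j$. By continuity, $G$ is not identically zero on $\ell_{\sigma jk}$ for some $k$. Starting at a root, we obtain an infinite chain of supported nodes, with labels $k_1,k_2,\dots$. The subtree $\{t\in T:t_i\le k_i\text{ for all }i\}$ is infinite and finitely branching. It has an infinite branch by König's lemma.

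**Step 4: Proof of (b).** Let $(b_i)$ be an infinite branch. Call a node *live* if $k_i\ge b_i$ for all $i\le r$. Roots are live, and live nodes are supported. For fixed $\sigma,j$ and large $k$, the node $\sigma jk$ is live exactly when $\sigma$ is.

Let $Y_1$ be the union of $V$ and the lines $\ell_\sigma,m_{\sigma j}$ with $\sigma$ live. Let $Y_0$ be the union of the remaining lines $\ell_\sigma,m_{\sigma j}$, the grid, and the active anchors.

Both sets are closed. Indeed, a bounded set meets only finitely many root lines, grid lines, anchors, and families $\{m_{\sigma j}\}\cup\{\ell_{\sigma jk}:k\in\mathbb N\}$. In each family, all but finitely many lines are assigned to the same set as their limit $m_{\sigma j}$.

The two sets are also disjoint, for the following reasons.

- Two of the lines $\ell_\sigma,m_{\sigma j}$ can meet only if they have the same height, and then they are assigned to the same set.
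- These lines miss the grid, since both of their transverse coordinates are non-integers.
- Among these lines, an anchor meets only the line of its own node, since $M(\sigma,j)+c_k$ determines $(\sigma,j,k)$. If the anchor is active, that node is not live.
- Of all the lines in $Y_0\cup Y_1$, only the root lines meet $V$.

Add the tubes of each active line to the set containing that line, obtaining $Z_0$ and $Z_1$. By (T1) and (T2), these sets are closed and disjoint. Choose a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $0$ on $Z_0$ and $1$ on $Z_1$, and set
$$\psi=\big(\chi,\ \chi\Theta,\ (1-\chi)\,\mathrm{id}\big):\mathbb R^3\to\mathbb R^7.$$
Where $\chi\ne0$, we recover $\Theta$ smoothly from $\psi$. Where $\chi\ne1$, we recover the point itself. Hence $\psi$ is an injective immersion. It is proper because $\Theta$ is proper and $\max(\chi,1-\chi)\ge\frac12$.

Every nonconstant orbit lies in $V$, in a horizontal tube of $Z_1$, or in a tube of $Z_0$. In each case, $\psi$ is affine in time along it. Thus $(\psi,\ v_T\cdot\nabla\psi)$ is the required embedding. □

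### B.5 Linearization near an equilibrium

Theorem 2.4 follows from the next statement, (D3), and Appendix A.2. We write $[T]\subset\{0,1\}^{\mathbb N}$ for the set of infinite branches of a binary tree $T$.

**Theorem B.8.** *There is a continuous map $T\mapsto v_T\in\mathcal V$, defined on the binary trees, with $v_T(0)=0$ and the following properties.*

*(a) If $[T]$ is at most countable, then $v_T$ is not locally linearizable.*

*(b) If $[T]$ is uncountable, then $v_T$ has a proper continuous linear embedding $\mathbb R^3\to\mathbb R^{16}$.*

*Proof.* **Step 1: Linked grids.** Choose a topological embedding
$$e:(\mathbb N\cup\{\infty\})\times\{0,1\}^{\mathbb N}\to[1,2].$$
Its image $C_0$ is compact and nowhere dense. The point $e(i,c)$ has *label* $c$, and $E_c$ denotes the infinite set of points with that label.

The *links* of $T$ are the following sets of labels:

- the singletons $\{0^\infty\}$ and $\{1^\infty\}$;
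- the pairs $\{s01^\infty,s10^\infty\}$, for every finite word $s$;
- the pairs $\{s0^\infty,s1^\infty\}$, for every $s\notin T$.

Call a line *ordinary* if its transverse coordinates lie in $C_0$ and their labels are equal or form a link. For each $\epsilon>0$, only finitely many links have diameter greater than $\epsilon$. Hence the ordinary lines in each direction have closed union.

Choose $y_0\in E_{0^\infty}$ and $x_0\in E_{1^\infty}$. The two additional lines
$$\ell^0=\{(t,y_0,3):t\in\mathbb R\},\qquad\ell^1=\{(x_0,t,3):t\in\mathbb R\}$$
cross at $p=(x_0,y_0,3)$. We will replace this crossing by an overpass.

Let $\beta:\mathbb R\to[0,\frac12]$ be smooth and compactly supported, with $\beta=\frac12$ on $[y_0-\delta,y_0+\delta]$ for some $0<\delta<\frac1{10}$. Choose its support to miss all points of $C_0$ whose label begins with $1$. Define the volume-preserving shear
$$h(x,y,z)=(x,y,z+\beta(y)).$$
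Every label linked to $1^\infty$ begins with $1$. Thus both $\ell^1$ and $h(\ell^1)$ meet the ordinary lines only where $\beta=0$, and only on vertical lines.

**Step 2: The vector field.** Apply the tube construction with $C=C_0\cup\{3\}$. List the lines $\ell^0,\ell^1$ and, separately for each possible link $\{c,c'\}$, the lines of the grid of $E_c\cup E_{c'}$. Activate $\ell^0,\ell^1$ and the grids of the links of $T$. Push the tube fields of $\ell^1$ forward by $h$, leave the others unchanged, and call the sum $u_T$.

The bent tubes miss all the other tubes, all the ordinary lines, and $\ell^0$. For tubes and lines in the $y$ or $z$ direction, this follows from the $x$ coordinate, which $h$ preserves. For ordinary ones in the $x$ direction, it follows from the height. Finally, $\ell^0$ and its tubes lie in $\{|y-y_0|\le\delta,\ z\le3+\delta\}$, and over this range of $y$ the bent tubes have $z\ge\frac72-\delta$. For the same reasons, $h(\ell^1)$ misses $\ell^0$ and all the unbent tubes.

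Let $Z$ be the union of the ordinary lines, $\ell^0$, $h(\ell^1)$, and the active tubes, with those of $\ell^1$ bent. It is closed and contains the support of $u_T$. Each of its points has at least two coordinates in $[\frac12,4]$. The copies $10^{-n}Z$, $n\ge1$, are therefore pairwise disjoint and miss the coordinate axes. Together with the axes, they form a closed set $Z^*$.

For a sufficiently small $\epsilon>0$, independent of $T$, put
$$v_T(\xi)=\epsilon\sum_{n\ge1}e^{-n^2}u_T(10^n\xi),\qquad\xi\in\mathbb R^3.$$
The series converges uniformly with all derivatives. Hence $v_T\in\mathcal V$, $v_T(0)=0$, and $v_T$ is continuous in $T$.

**Step 3: Proof of (a).** The domain of a local linearization contains $10^{-n}(-5,5)^3$ for some $n$. After rescaling, we obtain an injective $\Phi$ on $(-5,5)^3$ to which Lemmas B.5 and B.6 apply. The active grid lines, $\ell^0$ and $h(\ell^1)$ are drift curves.

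For each $c\in\{0,1\}^{\mathbb N}$, let $P_c$ be the polynomial of degree less than $N$ in each variable that interpolates $\Phi$ on $\{e(1,c),\dots,e(N,c)\}^3$. Its coefficients are continuous in $c$. By Lemma B.6, $P_c=P_{c'}$ for each link $\{c,c'\}$, and this polynomial agrees with $\Phi$ on the corresponding grid.

The links of the second kind show that $c\mapsto P_c$ descends, through binary expansion, to a continuous map on $[0,1]$. If $s\notin T$, the links of the third kind give equal values at the endpoints of the dyadic interval of $s$, and at the endpoints of each of its dyadic subintervals. The map is therefore constant on that interval.

If $[T]$ is at most countable, this continuous map on $[0,1]$ takes at most countably many values. Hence it is constant, and $P_{0^\infty}=P_{1^\infty}$.

Lemma B.6 gives $\Phi=P_{0^\infty}$ on $\ell^0$ within the cube. The polynomial $t\mapsto\Phi(h(x_0,t,3))$ agrees with $P_{1^\infty}(x_0,t,3)$ for all $t\in E_{1^\infty}$, and hence for all $t\in(-5,5)$. Consequently,
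$$\Phi(p)=P_{0^\infty}(p)=P_{1^\infty}(p)=\Phi(h(p)).$$
Since $h(p)\ne p$, this contradicts injectivity.

**Step 4: Proof of (b).** The uncountable compact set $[T]$ carries a nonatomic probability measure $\mu$. Put $f(c)=\mu\{c':c'\le c\}$, using the lexicographic order. Then $f$ is continuous, is constant on every link, and satisfies $f(0^\infty)=0$ and $f(1^\infty)=1$.

Define $\chi:Z\to[0,1]$ as follows. On an ordinary line, it is the value of $f$ at the label of either transverse coordinate. It is $0$ on $\ell^0$ and $1$ on $h(\ell^1)$. On each tube, it takes the value assigned to the corresponding line.

These definitions agree at intersections, because two curves that meet share a transverse coordinate in $C_0$. The function is continuous on the closed union of the ordinary lines in each direction, and on $\ell^0$ and $h(\ell^1)$. By (T2), it is continuous on $Z$.

Define $\pi:Z\to\mathbb R^3$ to be $h^{-1}$ on $h(\ell^1)$ and the bent tubes, and the identity on the remaining lines and tubes. These are two closed pieces, and the definitions agree on their intersection, so $\pi$ is continuous. By (T1) and Step 1, the only distinct points that it identifies are $p$ and $h(p)$. Since $\chi(p)=0$ and $\chi(h(p))=1$, the map $(\pi,\chi)$ is injective. It is affine in time along every orbit of $u_T$ in $Z$.

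Define $\psi_0(\xi)=10^{-n}(\pi,\chi)(10^n\xi)$ on $10^{-n}Z$, and $\psi_0(\xi)=(\xi,0)$ on the axes. On the $n$th copy, $|\psi_0(\xi)-(\xi,0)|\le2\cdot10^{-n}$, so $\psi_0$ is continuous on $Z^*$. It is injective there, because each point of $\pi(Z)$ also has two coordinates in $[\frac12,4]$. By Tietze's theorem, extend it to $\mathbb R^3$ so that $\psi_0(\xi)-(\xi,0)$ remains bounded.

Let $d(\xi)=\operatorname{dist}(\xi,Z^*)$, and put
$$\psi(\xi)=\big(\psi_0(\xi),\ d(\xi),\ d(\xi)\xi\big)\in\mathbb R^8.$$
This map is continuous, injective and proper. Every nonconstant orbit of $v_T$ lies in one of the copies of $Z$, so $\psi$ is affine in time along all orbits. If $F$ is the time-one map, then $(\psi,\ \psi\circ F-\psi)$ is the required embedding. □
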